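# Learning Temporally Causal Latent Processes without Sufficient Variability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask exactly when time-delayed latent causal processes can be recovered from their nonlinear mixtures. Existing theory gives sufficient conditions, which either require $2n$ linearly independent vectors of log-density derivatives or prescribe the noise distribution. In the nonparametric setting, we show that a process is identifiable under $C^1$ mixing as soon as its own conditional law is nowhere an exponential family of order at most $n+1$. No variability is required of the other processes. For additive noise with nondegenerate transitions, we give a necessary and sufficient condition that covers arbitrary positive noise densities, any number of regimes, and merely continuous mixing. In the stationary case it says that at most one noise term is Gaussian and at most one is Gumbel. The Gumbel exception disappears under smooth mixing. Finally, a vector autoregression with generalized Laplacian noise is identifiable if and only if at most one process has no parents, whatever the rank of its transition matrices.

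## 1 Introduction and Related Work

Linear mixtures of independent sources are identifiable exactly when at most one source is Gaussian (Comon, 1994). Nonlinear mixtures are in general not identifiable (Hyvärinen & Pajunen, 1999), but temporal dependence or an auxiliary variable can restore identifiability (Hyvärinen & Morioka, 2017; Hyvärinen et al., 2019; Khemakhem et al., 2020; Klindt et al., 2021; Hälvä et al., 2021).

Yao et al. (2022a) carried this theory over to $n$ latent processes that influence one another with a time delay. Their framework, LEAP, rests on two theorems. The nonparametric theorem needs $2n+1$ regimes satisfying a sufficient variability condition. The parametric theorem needs generalized Laplacian noise and a nonsingular transition matrix. TDRL (Yao et al., 2022b) lets the history supply the variability in place of the regimes. Later work treats hidden regimes (Song et al., 2023), non-invertible mixing (Chen et al., 2024) and instantaneous effects (Yamada et al., 2026), again under joint conditions on derivatives of log densities. These results do not say what happens when their conditions fail.

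In this paper, we return to the setting of LEAP and strengthen both theorems. Our first goal is to replace the joint variability condition by a property of a single process (Theorem 1). Our second goal is to find the exact boundary of identifiability for additive noise. Theorem 2, the main result, determines which noise distributions are allowed. Theorem 3 determines which transition matrices are allowed. The competing model may be fully nonparametric throughout.

Besides LEAP and TDRL, the closest results are those of Ahuja et al. (2022) and Wang et al. (2026). The former describe the indeterminacy abstractly through equivariances of the mechanism. The latter identify continuous-time processes with Gaussian noise from two regimes. To our knowledge, no classification over all positive noise densities was previously available for causally related latent processes.

## 2 Identifiability Theory

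### 2.1 Identifiability Property

Table 1 summarizes the theories, and Appendix A.4 compares them in detail.

*Table 1: Conditions in existing theories and in this paper.*

| Approach | Transitions | Distributions | Type of condition |
|---|---|---|---|
| LEAP, Thm 1 | nonparametric | smooth, $2n+1$ regimes | sufficient, joint |
| LEAP, Thm 2 | linear, nonsingular | generalized Laplacian | sufficient |
| TDRL, Thm 1 | nonparametric | smooth | sufficient, joint |
| **Theorem 1** | nonparametric | $C^2$ | sufficient, per process |
| **Theorem 2** | nonlinear, additive noise | any positive density | necessary and sufficient |
| **Theorem 3** | linear, any rank | generalized Laplacian and others | necessary and sufficient |

Let $n\ge2$, let $\mathbf z_{\rm Hx}=(\mathbf z_{t-1},\dots,\mathbf z_{t-L})$, and let the observed regime $u$ take finitely many values, possibly only one. We call $c=(\mathbf z_{\rm Hx},u)$ a *context*. The data follow

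$$\mathbf x_t=g(\mathbf z_t),\qquad z_{it}=f_i(\mathbf z_{\rm Hx},u,\epsilon_{it}),\qquad \epsilon_{it}\sim p_{\epsilon_i|u}.\tag{1}$$

We make three standing assumptions.

1. (Independent Noise) In each regime, the $\epsilon_{it}$ are mutually independent and independent of the past.
2. (Continuous Mixing) $g$ is a homeomorphism of $\mathbb R^n$ onto its image.
3. (Full Support) The conditional law $P_c$ of $\mathbf z_t$ has an almost everywhere positive density and is weakly continuous in $\mathbf z_{\rm Hx}$. In each regime, $\mathbf z_{\rm Hx}$ has full support.

**Definition 1 (Componentwise Identifiability).** A *learned model* is a model (1) that satisfies Assumptions 1 and 2, has $\hat g(\mathbb R^n)=g(\mathbb R^n)$, and gives the true law of $(\mathbf x_{t-L},\dots,\mathbf x_t)$ in each regime. Put $h=\hat g^{-1}\circ g$. The learned model *recovers* process $i$ if $h_j(\mathbf z)=T(z_i)$ for some $j$ and some homeomorphism $T$ of $\mathbb R$.

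A process is *identifiable* if every learned model recovers it. It is *smoothly identifiable* if every learned model for which $h$ is a $C^1$ diffeomorphism recovers it. The model is (smoothly) identifiable if all its processes are.

Smooth identifiability is the relevant notion when $g$ and $\hat g$ are $C^1$ embeddings. Recovering all processes also recovers their conditional independence relations, and hence the time-delayed causal graph.

### 2.2 Our Proposed Conditions

Let $q_i(s|c)$ be the conditional log density of $z_{it}$, and fix a context $c_0$. When $q_i$ is $C^2$ in $s$, define the vector

$$\mathbf w_i(s)=\big(\partial_sq_i(s|c)-\partial_sq_i(s|c_0)\big)_c,$$

indexed by all contexts, and let $\mathbf w_i'(s)$ be its entrywise derivative. The *order* of process $i$ on a nonempty open interval $I$ is $\dim\operatorname{span}\{\mathbf w_i(s):s\in I\}$. Equivalently, it is the least $k$ such that

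$$q_i(s|c)=q_i(s|c_0)+\sum_{r=1}^k\lambda_r(c)T_r(s)+\lambda_0(c)\qquad(s\in I),\tag{2}$$

and it is infinite if there is no such $k$.

**Theorem 1 (Nonparametric Processes).** *Assume (1), with every $q_k(s|c)$ of class $C^2$ in $s$. Suppose that process $i$ satisfies one of the following.*

1. *(Pairwise Variability) For a dense set of $\mathbf z\in\mathbb R^n$ and every $l\ne i$,*
$$\mathbf w_i'(z_i)\notin\operatorname{span}\{\mathbf w_1(z_1),\dots,\mathbf w_n(z_n),\mathbf w_l'(z_l)\}.$$
2. *(High Order) Its order is at least $n+2$ on every interval.*

*Then process $i$ is smoothly identifiable.*

**Proposition 1 (Necessity of High Order).**

*(a) If all processes share one $C^2$ conditional log density, of order at most $n-2$ on some interval, then the model is not smoothly identifiable.*

*(b) In Theorem 1, $n+2$ cannot be replaced by $3$ when $n=2$, nor by $n-1$ when $n\ge3$.*

For additive noise we can give the full answer. A *Gumbel* density with exponent $\lambda\neq0$ is one proportional to $\exp(\lambda s-\beta e^{\lambda s})$ with $\beta>0$.

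- Two processes form a *Gaussian pair* if both noise terms are Gaussian in every regime, and the ratio of their variances does not depend on the regime.
- Two processes form a *Gumbel pair* if both noise terms are Gumbel in every regime, each with an exponent that does not depend on the regime.

**Theorem 2 (Additive Noise Processes).** *Assume*

$$\mathbf x_t=g(\mathbf z_t),\qquad \mathbf z_t=\mathbf f(\mathbf z_{\rm Hx},u)+\boldsymbol\epsilon_t,\qquad\epsilon_{it}\sim p_{i,u},\tag{3}$$

*together with the following.*

1. *(Positive Noise Densities) Each $p_{i,u}$ is an almost everywhere positive density, otherwise arbitrary.*
2. *(Nondegenerate Transitions) Each $\mathbf f(\cdot,u)$ is continuous with dense range. If the log densities are real-analytic, a range with an interior point suffices.*

*Then:*

*(a) A process is identifiable if and only if it belongs to no Gaussian pair and no Gumbel pair.*

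*(b) A process is smoothly identifiable if and only if it belongs to no Gaussian pair.*

*(c) A process is recovered by every learned model with additive noise if and only if it belongs to no Gaussian pair. The map $T$ is then affine.*

In particular, consider the stationary vector autoregression

$$\mathbf z_t=\sum_{\tau=1}^L\mathbf B_\tau\mathbf z_{t-\tau}+\boldsymbol\epsilon_t,\qquad \mathbf B=[\mathbf B_1\ \cdots\ \mathbf B_L].\tag{4}$$

If $\mathbf B$ has rank $n$, the model is identifiable **if and only if at most one noise term is Gaussian and at most one is Gumbel**.

For most noise distributions the rank condition can also be removed. An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

**Theorem 3 (Parametric Processes of Any Rank).** *Assume (4), with positive continuous noise densities $p_i$.*

*(a) If $p_i(s)\propto\exp(-\lambda_i|s|^{\alpha_i})$ with $0<\alpha_i<2$ for all $i$, then the model is identifiable if and only if $\mathbf B$ has at most one zero row.*

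*(b) If no $\log p_i$ is an exponential polynomial, then the model is smoothly identifiable if and only if $\mathbf B$ has at most one zero row.*

The conditions are discussed in Appendix A.2, and the proofs are in Appendix A.3.

## 3 Conclusion and Future Work

A joint variability condition is needed only for processes that are locally exponential families of low order. With additive noise and nondegenerate transitions, the only obstructions to identifiability are Gaussian pairs and Gumbel pairs.

Some questions remain open. For $n\ge3$, we locate the optimal threshold in Theorem 1 only within $\{n,n+1,n+2\}$. We do not classify rank-deficient autoregressions with exponential polynomial log densities, or noise whose density vanishes on a set of positive measure. All results concern population distributions and exclude instantaneous effects.

## A Identifiability Theory

### A.1 Notation and Terminology

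We drop the time index and write $\mathbf y=h(\mathbf z)$ and $\varphi=h^{-1}$. The corresponding random vectors are $Y$ and $Z$, and $h_*P$ is the image of a law $P$ under $h$. A continuous function $F(\mathbf z)$ is *separable* if $F(\varphi(\mathbf y))=\sum_jF_j(y_j)$ with each $F_j$ continuous.

Given $\mathbf y,\mathbf y'$ and an index $j$, exchange their $j$th coordinates to obtain $\tilde{\mathbf y},\tilde{\mathbf y}'$. We call these four points a *rectangle* and set

$$\square_jF(\mathbf y,\mathbf y')=F(\varphi(\mathbf y))+F(\varphi(\mathbf y'))-F(\varphi(\tilde{\mathbf y}))-F(\varphi(\tilde{\mathbf y}')).$$

We use two classical theorems.

- **Invariance of domain.** A continuous injection between manifolds of the same dimension, without boundary, is an open map.
- **Cramér's theorem** (Cramér, 1936, applied to linear projections). If a sum of independent random vectors is Gaussian, then each summand is Gaussian, possibly degenerate.

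### A.2 Discussion of Our Assumed Conditions

**Standing assumptions.** LEAP states its theorems for injective, almost everywhere differentiable $g$. Its proofs, however, differentiate $h$ and the log densities at arbitrary points. Assumptions 2 and 3 make the underlying continuity and positivity explicit. Assumption 2 includes invertible LeakyReLU networks. The history has full support once a regime has lasted $L$ steps.

**High order.** This condition involves one scalar conditional density and can hold in a single regime. By Theorem 1 and Proposition 1(a), a conditional family guarantees smooth identifiability in every dimension exactly when it has infinite order on every interval.

**Nondegenerate transitions.** For (4), this condition means that $\mathbf B$ has rank $n$. It can hold when every $\mathbf B_\tau$ is singular.

**Gumbel pairs.** A suitable exponential of a Gumbel variable is exponentially distributed. The minimum and the difference of two independent exponential variables are independent, whatever their rates (see Ferguson, 1964). This yields a piecewise smooth spurious solution, so non-Gaussianity alone does not suffice once the mixing may have kinks.

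### A.3 Proof of Identifiability Theory

#### A.3.1 Preliminaries

**Lemma 1.** *A homeomorphism $h$ of $\mathbb R^n$ comes from a learned model if and only if $h_*P_c$ is a product measure for every $c$.*

*Proof.* For a learned model, $h_*P_c$ is a product for almost every history in each regime. These histories are dense and weak limits of products are products, so the property holds for all $c$. Conversely, take $\hat g=g\circ h^{-1}$, uniform noise, and the quantile functions of the marginals of $h_*P_c$ as transition functions. Transport the initial law by $h$. ∎

Fix such an $h$ and put $Q=h_*P_{c_0}$. This is a product measure with full support.

**Lemma 2.** *(a) Let $P,P'$ have almost everywhere positive densities $p,p'$, and let $h_*P,h_*P'$ be products. Then $\square_j\log(p'/p)=0$ holds $Q\otimes Q$-almost everywhere for every $j$.*

*(b) If $F$ is continuous and $\square_jF=0$ almost everywhere for every $j$, then $\square_jF\equiv0$ and $F$ is separable.*

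*Proof.* (a) The two product measures are equivalent to each other and to $Q$. Their density ratio, $(p'/p)\circ\varphi$, is therefore $Q$-almost everywhere the product of the marginal ratios. Under $Q\otimes Q$ each corner of the rectangle has law $Q$, and the claim follows.

(b) Continuity and full support give $\square_jF\equiv0$. Taking $\mathbf y'=0$ shows that setting $y_j$ to zero changes $F\circ\varphi$ by a function of $y_j$ alone. Apply this to each coordinate in turn. ∎

**Lemma 3.** *(a) If a nonzero linear form in $\mathbf z$ equals $k(y_j)$, then $k$ is a homeomorphism of $\mathbb R$. In particular, process $i$ is recovered if $\varphi_i$ depends on a single coordinate.*

*(b) If a random vector $\xi$ is independent of $\eta$ and also independent of $\xi+\eta$, then $\xi$ is almost surely constant.*

*(c) Let $T_1,T_2$ be homeomorphisms of $\mathbb R$ with the same orientation, and let $\epsilon$ have an almost everywhere positive density. If $T_1(\epsilon)$ and $T_2(\epsilon)$ have the same law, then $T_1=T_2$.*

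*Proof.* (a) The function $k$ is continuous, open and onto. An open continuous function on $\mathbb R$ has no local extremum, so it is strictly monotone.

(b) The law of $a+\eta$ is the same for almost every value $a$ of $\xi$. No probability law is invariant under a nonzero shift.

(c) The increasing map $T_2^{-1}\circ T_1$ preserves the strictly increasing distribution function of $\epsilon$. ∎

#### A.3.2 Proof of Theorem 1

Put $\ell_k(s|c)=q_k(s|c)-q_k(s|c_0)$. By Lemma 2, each function $\sum_k\ell_k(z_k|c)$ is separable. The proof uses only this fact and the $C^2$ regularity of the $\ell_k$. It therefore applies to any such family, with any index set.

**Step 1: Pairwise variability implies recovery.** Fix $\mathbf z=\varphi(\mathbf y)$ in the dense set, let $J=D\varphi(\mathbf y)$, and let $l\neq i$. There is a finitely supported vector $(\gamma_c)$ that annihilates every $\mathbf w_k(z_k)$ and $\mathbf w_l'(z_l)$, but not $\mathbf w_i'(z_i)$.

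The function $F=\sum_c\gamma_c\sum_k\ell_k(\cdot|c)$ is separable and has zero gradient at $\mathbf z$. Its Hessian $D_l$ at $\mathbf z$ is diagonal, with $i$th entry nonzero and $l$th entry zero. Since $\varphi$ is differentiable,

$$F(\varphi(\mathbf y+\delta))=F(\mathbf z)+\tfrac12\delta^\top J^\top D_lJ\delta+o(|\delta|^2).$$

Mixed second differences of the left side vanish, so $J^\top D_lJ$ is diagonal. Its range, $J^\top\operatorname{range}(D_l)$, is thus spanned by coordinate vectors. So is the intersection of these ranges over $l\ne i$, which equals $J^\top\operatorname{span}(e_i)$.

Hence row $i$ of $J$ has exactly one nonzero entry. By continuity and invertibility of $D\varphi$, this holds at every point. The position of the entry is locally constant, hence constant. So $\varphi_i$ depends on one coordinate, and Lemma 3(a) applies.

**Step 2: High order implies pairwise variability.** Suppose the displayed condition fails at every point of a nonempty open set. The ranks of the finitely many vector systems involved are bounded and lower semicontinuous in $\mathbf z$. They are therefore all constant on some smaller open box, and on that box the condition fails with one fixed $l$.

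Freeze all coordinates other than $z_i$. Let $W$ be the span of $\mathbf w_l'(z_l)$ and the $\mathbf w_k(z_k)$ with $k\ne i$. Then $\dim W\le n$, and on an interval $I$,

$$\mathbf w_i'(s)\in W+\mathbb R\,\mathbf w_i(s).\tag{5}$$

If $\mathbf w_i(I)\subset W$, the order on $I$ is at most $n$. Otherwise, choose a finitely supported $\gamma^0$ annihilating $W$ such that $a_0(s)=\langle\gamma^0,\mathbf w_i(s)\rangle$ has no zero on some subinterval $I'$. Fix $s_0\in I'$.

Let $\gamma$ be finitely supported and annihilate $W$ and $\mathbf w_i(s_0)$, and put $a(s)=\langle\gamma,\mathbf w_i(s)\rangle$. By (5), $a'a_0=aa_0'$. So $a/a_0$ is constant on $I'$, and its value at $s_0$ is zero. This shows that $\mathbf w_i(I')\subset W+\mathbb R\,\mathbf w_i(s_0)$. In both cases the order is at most $n+1$ on some interval, a contradiction. ∎

#### A.3.3 Proof of Proposition 1

Let $S_1,\dots,S_{n-1}$ be $C^2$ functions and let $p$ be the density of $P_{c_0}$. The generalized cross product of the gradients $\nabla S_r$ is divergence-free and orthogonal to each of them. Hence the flow $h_\tau$ of the $C^1$ field

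$$V=p^{-1}\,\nabla S_1\times\dots\times\nabla S_{n-1}$$

preserves $P_{c_0}$ and every $S_r$.

**(a)** Take a minimal representation (2) on $I$, and set $S_r=\sum_iT_r(z_i)$ for $r\le k$. The derivatives $T_r'$ are linearly independent, so the $\nabla S_r$ are independent at some point of $I^n$. Add linear functions $S_{k+1},\dots,S_{n-2}$ and a function $S_{n-1}\in C_c^\infty(I^n)$ so that $V\ne0$ at that point. Extend $V$ by zero.

On $I^n$, each ratio $dP_c/dP_{c_0}$ is a function of $S_1,\dots,S_k$. So $h_\tau$ preserves every $P_c$, and Lemma 1 gives a learned model. For small $\tau\neq0$, the map $h_\tau$ is not the identity, but it equals the identity outside a compact set. No permuted componentwise map has both properties.

**(b)** For $n\ge3$, take

$$q_i(s|c)=-s^{2n}+\sum_{r=1}^{n-1}\tanh(z_{r,t-1})\,s^r+\lambda_0(c),$$

which has order $n-1$ on every interval. Let $S_r=\sum_iz_i^r$. The flow preserves $S_2$, so it is complete, and it preserves every $P_c$. If $h_\tau$ were a permuted componentwise map for all small $\tau$, the permutation would be trivial and $V_1$ would depend on $z_1$ only. This is false, because $pV_1$ is a nonzero multiple of $\prod_{2\le i<l}(z_l-z_i)$.

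For $n=2$ we use a map of Croydon & Sasada (2020). Take four regimes with densities proportional to

$$\exp\{\lambda(z_1+z_2)-a(e^{z_1}+e^{-z_2})-b(2e^{z_2}+e^{-z_1})\},$$

where $a,b>0$ and the four triples $(\lambda,a,b)$ are affinely independent. Both processes have order $3$ on every interval. Put

$$h(\mathbf z)=(z_2+r,\ z_1-r),\qquad r=\log\frac{2e^{z_1+z_2}+1}{e^{z_1+z_2}+1}.$$

This diffeomorphism preserves area and $z_1+z_2$, and it exchanges the expressions multiplying $a$ and $b$. It therefore maps all four laws to products, and it recovers neither process. ∎

#### A.3.4 Proof of Theorem 2

Let $P_{\mathbf v,u}$ be the law of $\mathbf v+\boldsymbol\epsilon$ in regime $u$. Take finite Borel versions of $q_{i,u}=\log p_{i,u}$, and fix a learned model.

We first note that $h_*P_{\mathbf v,u}$ is a product for every $\mathbf v\in\mathbb R^n$. For a dense range, this follows from Lemma 1 by weak limits. In the analytic case, let $\mathbf v^0$ be an interior point of the range. For each rectangle, $\square_j\log(dP_{\mathbf v,u}/dP_{\mathbf v^0,u})$ is analytic in $\mathbf v$ and vanishes near $\mathbf v^0$, so it vanishes identically. Thus $h_*P_{\mathbf v,u}$ has a factorized density with respect to a product measure.

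Lemma 2 now gives, for all $i,j,u$ and all $\theta\in\mathbb R$,

$$\square_j\big[q_{i,u}(z_i-\theta)-q_{i,u}(z_i)\big]=0\quad\text{almost everywhere.}\tag{6}$$

**Step 1: An unrecovered process has locally integrable log densities.** Suppose process $i$ is not recovered. Fix $u$ and write $p=p_{i,u}$. Choose a coordinate $j$ on which $\varphi_i$ depends, and write $\mathbf y=(a,b)$ with $a=y_j$. By Lemma 3(a), there are $a_0,b_0$ such that both $\varphi_i(\cdot,b_0)$ and $\varphi_i(a_0,\cdot)$ are nonconstant.

Consider a rectangle on which $\varphi_i$ takes the values $s,s'$ at two opposite corners and $r,r'$ at the other two. By (6) and Fubini's theorem, for almost every rectangle the functions $p(s-\cdot)p(s'-\cdot)$ and $p(r-\cdot)p(r'-\cdot)$ are proportional almost everywhere. With $\rho(s,s')=\int\sqrt{p(s-\theta)p(s'-\theta)}\,d\theta>0$, this reads

$$\frac{\sqrt{p(s-\cdot)p(s'-\cdot)}}{\rho(s,s')}=\frac{\sqrt{p(r-\cdot)p(r'-\cdot)}}{\rho(r,r')}\quad\text{in }L^1.\tag{7}$$

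Translation of $\sqrt p$ is continuous in $L^2$, so both sides depend continuously on the rectangle. Hence (7) holds for every rectangle.

Choose nondegenerate compact intervals $I,I'$ and bounded Borel maps $a(\cdot),b(\cdot)$ on them with $\varphi_i(a(r),b_0)=r$ and $\varphi_i(a_0,b(r'))=r'$. One may take first hitting points along two segments. Put $s=\varphi_i(a_0,b_0)$ and $s'=\varphi_i(a(r),b(r'))$. Squaring (7) and integrating over $I\times I'$ gives, for almost every $\theta$,

$$p(s-\theta)\iint\frac{\rho(r,r')^2}{\rho(s,s')^2}\,p(s'-\theta)\,dr\,dr'=\int_Ip(r-\theta)\,dr\int_{I'}p(r'-\theta)\,dr'.$$

The ratio in the double integral is bounded, so that integral is an integrable function of $\theta$. The right side is continuous and positive. Hence $1/p$ is locally integrable, and so is $|\log p|\le p+1/p$.

**Step 2: An unrecovered process has Gaussian or log-gamma noise.** Let $\mathcal F$ be the set of smooth functions $q_{i,u}*\chi'$, over all regimes $u$ and all $\chi\in C_c^\infty(\mathbb R)$. Integrate (6) against $\chi'(\theta)$ and apply Lemma 2(b). This shows that $F(z_i)$ is separable for every $F\in\mathcal F$.

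Let $U_j$ be the open set of points near which $\varphi_i$ depends on $y_j$ only. These sets are disjoint because $\varphi_i$ is an open map. If they covered $\mathbb R^n$, one of them would be all of $\mathbb R^n$, and the process would be recovered. So there is a point $\mathbf y^0$ outside all of them. Put $s_0=\varphi_i(\mathbf y^0)$.

A log density is not affine, so some $F\in\mathcal F$ has $F'(s_0)\ne0$. On a small open box around $\mathbf y^0$, the values of $\varphi_i$ lie in an interval on which $F'\neq0$. By the choice of $\mathbf y^0$, at least two terms of $F\circ\varphi_i=\sum_jF_j(y_j)$ are nonconstant on the box. Grouping terms, we get $F(\varphi_i(a,b))=A(a)+B(b)$, where the ranges of $A$ and $B$ are nondegenerate intervals.

Let $\tilde F\in\mathcal F$ and $k=\tilde F\circ F^{-1}$. Separability of $\tilde F(z_i)$ gives

$$k(\sigma+\tau)+k(\sigma'+\tau')=k(\sigma'+\tau)+k(\sigma+\tau')$$

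for $\sigma,\sigma'$ in the range of $A$ and $\tau,\tau'$ in the range of $B$. So $k''$ vanishes on the sum of the ranges, which contains $F(s_0)$. It follows that $\tilde F''(s_0)=\lambda_i\tilde F'(s_0)$, where $\lambda_i=F''(s_0)/F'(s_0)$.

Since $\tilde F$ is arbitrary, $q_{i,u}'''=\lambda_iq_{i,u}''$ as distributions, for every $u$. There are two cases.

- If $\lambda_i=0$, the noise is Gaussian in every regime. Put $X_i=z_i$.
- If $\lambda_i\ne0$, then $q_{i,u}(s)=\alpha_{i,u}\lambda_is-\beta_{i,u}e^{\lambda_is}+\text{const}$, and integrability forces $\alpha_{i,u},\beta_{i,u}>0$. Put $X_i=e^{\lambda_iz_i}$. Under $P_{\mathbf v,u}$, this variable is gamma distributed with shape $\alpha_{i,u}$ and rate $\beta_{i,u}e^{-\lambda_iv_i}$.

Let $G$ and $\Gamma$ be the sets of unrecovered processes of the first and second kind.

**Step 3: Removing the recovered processes.** For $i\in G\cup\Gamma$ and $\theta\neq0$, the bracket in (6) is almost everywhere a nonconstant affine function of $X_i$. Hence

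$$X=(X^G,X^\Gamma)=\sum_jC_j(y_j)$$

for continuous curves $C_j$, whose coordinates we denote by $C_{lj}$.

If $y_j$ recovers some process, then $Y_j$ is independent of $X$. By Lemma 3(b) and continuity, $C_j$ is constant. So $\varphi$ splits into a componentwise map and a homeomorphism between the remaining coordinates. From now on we keep only the latter.

For $l\in\Gamma$, the infima of the $C_{lj}$ sum to $\inf X_l=0$. After shifting by constants, we may assume that each infimum is $0$.

**Step 4: The Gaussian block.** Work under $P_{0,u}$ and put $\xi_j=C_j(Y_j)$. For $\theta\in[0,\infty)^\Gamma$, tilt the law by $e^{-\theta\cdot X^\Gamma}$. The $\xi_j$ remain independent, each tilted by $e^{-\theta\cdot\xi_j^\Gamma}$, and the Gaussian law of $X^G$ is unchanged. By Cramér's theorem,

$$M_j(t,\theta):=\log\mathbb E\,e^{t\cdot\xi_j^G-\theta\cdot\xi_j^\Gamma}=M_j(0,\theta)+\mu_j(\theta)\cdot t+\tfrac12t^\top R_j(\theta)t,$$

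where the covariance matrices $R_j(\theta)$ have a sum that does not depend on $\theta$.

Since $\xi_j^\Gamma\ge0$, we have $M_j(t,\theta)\le M_j(t,0)$ for all $t$. Letting $|t|\to\infty$ gives $R_j(\theta)\preceq R_j(0)$, and the fixed sum forces equality. The same inequality then forces $\mu_j(\theta)=\mu_j(0)$. Thus $M_j(t,\theta)=M_j(0,\theta)+M_j(t,0)$, so $\xi_j^G$ and $\xi_j^\Gamma$ are independent.

Consequently the family $(\xi_j^G)_j$ is jointly Gaussian and independent of $X^\Gamma$. Each $\xi_j^G$ is also a function of $X$. Therefore

$$\xi_j^G=\mathbb E[\xi_j^G\mid X]=\mathbb E[\xi_j^G\mid X^G]=\Pi_jX^G+\text{const}$$

for matrices with $\sum_j\Pi_j=\mathrm{Id}$. By continuity, this identity holds at every point.

If $\Pi_j\ne0$, let $\mathbf a_j$ be a nonzero row. By Lemma 3(a), $y_j$ is an invertible function of $\mathbf a_j\cdot\mathbf z^G$, so $\Pi_j$ has rank one. There are therefore at least $|G|$ such indices. Their vectors $\mathbf a_j$ are linearly independent because $h$ is onto, so they are the rows of an invertible matrix $\mathbf A$. These $Y_j$ are independent of $X^\Gamma$, so $C_j^\Gamma=0$ by Lemma 3(b). Hence $\varphi$ splits into a $G$ block and a $\Gamma$ block.

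Let $\Sigma_u$ be the diagonal noise covariance of the $G$ block, and fix a regime $u_0$. Each $D_u=\mathbf A\Sigma_u\mathbf A^\top$ is diagonal, and

$$\Sigma_{u_0}^{-1}\Sigma_u\mathbf A^\top=\mathbf A^\top D_{u_0}^{-1}D_u.$$

So each $\mathbf a_j$ is a common eigenvector of the diagonal matrices $\Sigma_{u_0}^{-1}\Sigma_u$. Any two indices in its support therefore form a Gaussian pair. Each $i\in G$ lies in some support, and that support is not $\{i\}$ because $i$ is unrecovered. **Thus every process in $G$ belongs to a Gaussian pair.**

**Step 5: Sums of curves that fill an orthant.** The $\Gamma$ block requires a topological fact. Write $O=(0,\infty)^m$ and $E_l=\{te_l:t\ge0\}$.

**Lemma 4.** *Let $m\ge2$, and let $C_1,\dots,C_m:\mathbb R\to\overline O$ be continuous. Suppose that $S(\mathbf y)=\sum_jC_j(y_j)$ is a homeomorphism of $\mathbb R^m$ onto $O$. Then each $E_l\setminus\{0\}$ is contained in some curve $C_j(\mathbb R)$. A curve containing two of these half-axes also contains $0$.*

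*Proof.* Let $K_j$ be the closure of $C_j(\mathbb R)$, and let $H_j=\sum_{k\ne j}C_k(\mathbb R)$. Call $j$ *terminal* if $C_j(t_\nu)$ converges to a point $\omega$ along some sequence with $|t_\nu|\to\infty$. For every other $j$ we have $K_j=C_j(\mathbb R)$.

*Shape of a terminal curve.* Let $j$ be terminal. After passing to a subsequence and reflecting $y_j$, assume $t_\nu\to-\infty$. Continuity of $S^{-1}$ gives $\omega+H_j\subset\partial O$. Since all vectors are nonnegative, $H_j\subset\partial O$. The boundary $\partial O$ is homeomorphic to $\mathbb R^{m-1}$, so $H_j$ is open in $\partial O$ by invariance of domain.

Let $N_j$ be the set of $l$ such that $H_j$ meets the open facet $\{x_l=0,\ x_k>0\text{ for }k\ne l\}$. The open facets are dense in $\partial O$. So $N_j\neq\emptyset$, and $\min_{l\in N_j}x_l=0$ on $\overline{H_j}$.

Let $l\in N_j$. The inclusion $\omega+H_j\subset\partial O$ forces $\omega_l=0$. Also, $H_j$ contains an open ball of the hyperplane $\{x_l=0\}$. If $C_{lj}(t)=C_{lj}(t')$ for nearby $t\neq t'$, then $C_j(t)-C_j(t')$ is a difference of two points of that ball, contradicting injectivity of $S$. So $C_{lj}$ is locally injective, hence strictly monotone. It is nonnegative and tends to $0$ at $-\infty$, so it is positive and strictly increasing.

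It follows that $\psi_j(x,t)=\min_{l\in N_j}(x_l-C_{lj}(t))$ is strictly decreasing in $t$. For $x\in O$, it vanishes at $t=(S^{-1}x)_j$. Therefore

$$C_j(t)+H_j=\{x\in O:\psi_j(x,t)=0\}.$$

For $k\notin N_j$, the coordinate $x_k$ takes arbitrarily small values on the right side, so $C_{kj}(t)=0$. Thus every point of the curve has support $N_j$, and $C_j(t)\to0$ as $t\to-\infty$. A limit point at $+\infty$ would, like $\omega$, vanish on $N_j$, which is impossible. So $K_j=C_j(\mathbb R)\cup\{0\}$, and we set $C_j(-\infty)=0$.

*Extension to the closed orthant.* The sum map $\prod_jK_j\to\overline O$ is continuous. It is proper because the summands are nonnegative. Its image is thus closed and contains $O$, so it is onto.

It is also injective. Suppose $x=\sum_jx^j$ with $x^j\in K_j$. For terminal $j$, we have $x-x^j\in\overline{H_j}$. So $x^j=C_j(t)$ for the unique $t\in[-\infty,\infty)$ with $\psi_j(x,t)=0$. This determines the sum of the remaining $x^j$, and injectivity of $S$ determines each of them. Hence the sum map is a homeomorphism.

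By nonnegativity, the preimage of $E_l$ is $\prod_j(K_j\cap E_l)$, and the preimage of $0$ is $(0,\dots,0)$. The preimage of $E_l$ is connected, so each $K_j\cap E_l$ is an interval containing $0$. By injectivity only one of these intervals is nondegenerate, and that one must be all of $E_l$. This proves the first claim.

All points of a terminal curve have the same support. So a curve containing two half-axes is not terminal, and is therefore closed. ∎

**Step 6: The log-gamma block.** Suppose $\Gamma\ne\emptyset$, and restrict to this block. Then $m=|\Gamma|\ge2$, because a block of size one would be recovered. Lemma 4 applies.

Fix $l\in\Gamma$ and a law $P_{\mathbf v,u}$, under which $X_l$ has shape $\alpha$ and rate $\beta$. Let the curve $C_j$ contain $E_l\setminus\{0\}$, and put $\eta=X^\Gamma-C_j(Y_j)\in H_j$.

The map $(t,\eta)\mapsto te_l+\eta$ is a homeomorphism of $(0,\infty)\times H_j$ onto an open subset of $O$. The pullback of Lebesgue measure is locally finite and invariant under positive shifts of $t$. It therefore has the form $dt\otimes\kappa(d\eta)$.

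Condition on the event that $C_j(Y_j)=te_l$ for some $t>0$. This event has positive probability and depends on $Y_j$ only. So $t$ and $\eta$ remain independent, and $\eta$ keeps its law. By the product form of the pullback, the conditional density of $t$ given $\eta$ is proportional to

$$(t+\eta_l)^{\alpha-1}e^{-\beta t},\qquad t>0.\tag{8}$$

If $\alpha\ne1$, this density determines $\eta_l$. Independence then makes $\eta_l$ constant almost surely, and hence everywhere by continuity. But then $X_l$ is a function of $y_j$, and process $l$ is recovered. So $\alpha_{l,u}=1$ for all $l\in\Gamma$ and all $u$. Since $m\ge2$, **every process in $\Gamma$ belongs to a Gumbel pair.** Together with Step 4, this proves sufficiency in (a).

**Step 7: Smooth or additive learned models.** We show that $\Gamma=\emptyset$ for these models. Suppose not. If the $m$ half-axes lay on different curves, the unique decomposition of each $x\in O$ would be $\sum_lx_le_l$, and the whole block would be recovered. So some curve $C_j(\mathbb R)$ contains $E_l\cup E_k$ with $l\ne k$.

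If $h$ is a $C^1$ diffeomorphism, then $C_j$ is a $C^1$ embedding with nonvanishing derivative. Its tangent at the origin would be parallel to both $e_l$ and $e_k$, which is impossible. This proves sufficiency in (b).

Suppose instead that the learned model has additive noise, and fix $u$. For almost every history, the conditional law of $Y_j$ is a translate of one fixed law. The translates of a law form a weakly closed set homeomorphic to $\mathbb R$. So, on an open box of values $\mathbf v$, the law of $Y_j$ under $P_{\mathbf v,u}$ is determined by a continuous real shift $a(\mathbf v)$.

By (8) with $\alpha=1$, the law of $Y_j$ determines the rates of both $X_l$ and $X_k$, and hence $(v_l,v_k)$. Fixing the other entries of $\mathbf v$, we obtain a continuous injection of a planar open set into $\mathbb R$, which is impossible. This proves sufficiency in (c).

Now let $y_j=T(z_i)$ in a learned model with additive noise. For $\theta,\theta'$ in an interval, the laws of $T(\theta+\epsilon_i)$ and $T(\theta'+\epsilon_i)$ differ by a shift. By Lemma 3(c), $T(\theta+s)-T(\theta'+s)$ does not depend on $s$. Since $T$ is continuous, it is affine.

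**Step 8: Necessity.** For a Gaussian pair $i,l$, let $\varrho^2=\operatorname{Var}\epsilon_l/\operatorname{Var}\epsilon_i$. Replace $(z_i,z_l)$ by $(\varrho z_i+z_l,\ \varrho z_i-z_l)$. The new noise terms are independent in every regime. This gives a learned model with linear $h$ and additive noise that recovers neither process.

For a Gumbel pair, $X_i=e^{\lambda_iz_i}$ and $X_l=e^{\lambda_lz_l}$ are, in each context, independent exponential variables with some rates $\beta,\beta'$. Put $M=\min(X_i,X_l)$ and $D=X_i-X_l$. This is a piecewise linear, area-preserving homeomorphism of $(0,\infty)^2$ onto $(0,\infty)\times\mathbb R$. The density of $(M,D)$ is

$$\beta\beta'\,e^{-(\beta+\beta')M}\;e^{-\beta\max(D,0)-\beta'\max(-D,0)},$$

which factorizes. By Lemma 1, replacing $(z_i,z_l)$ by $(\log M,D)$ gives a learned model, and it recovers neither process. ∎

#### A.3.5 Proof of Theorem 3

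Let $\mathbf b_i$ be the rows of $\mathbf B$, let $N=\{i:\mathbf b_i\ne0\}$, and put $q_i=\log p_i$.

**Step 1: In case (a), every process in $N$ is identifiable.** Choose a history $\mathbf d$ with $\kappa_i=\mathbf b_i\cdot\mathbf d\ne0$ for all $i\in N$. Define

$$\Lambda_t(\mathbf z)=\sum_{i\in N}\lambda_i|z_i-\kappa_it|^{\alpha_i},\qquad \mathcal H_t=\bigcup_{i\in N}\{\mathbf z:z_i=\kappa_it\}.$$

Lemma 2, applied to the histories $t\mathbf d$ and $0$, shows that $\square_j\Lambda_t(\mathbf y,\mathbf y')$ does not depend on $t$.

The function $t\mapsto\Lambda_t(\mathbf z)+\Lambda_t(\mathbf z')$ is $C^2$ near $t_0$ exactly when neither point lies in $\mathcal H_{t_0}$. Indeed, the symmetric second difference quotient of each singular term tends to $+\infty$, so no cancellation occurs. It follows that $h(\mathbb R^n\setminus\mathcal H_{t_0})$ is closed under exchanging coordinates between two of its points. It is therefore a product of open dense subsets of $\mathbb R$.

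This product has $2^{|N|}$ components, and their closures share a point. So each factor omits at most one point, and $h(\mathcal H_{t_0})$ is a union of $|N|$ coordinate hyperplanes in distinct directions.

Join two components by an edge when their closures meet in a set of topological dimension $n-1$. In both spaces this gives the graph of the $|N|$-cube, and $h$ induces an isomorphism between them. Every such isomorphism permutes and flips the cube's coordinates. So $h$ maps each half-space $\{z_i\ge\kappa_it_0\}$ onto a coordinate half-space, and its boundary onto a hyperplane $\{y_j=\text{const}\}$.

For fixed $i$, the images for different $t_0$ are disjoint, so they have the same $j$. Hence $z_i$ is a function of $y_j$, and Lemma 3(a) applies.

**Step 2: In case (b), every process in $N$ is smoothly identifiable.** For $\psi\in C_c^\infty(\mathbb R^{nL})$ with zero integral, put

$$\ell_k(s|\psi)=\int q_k(s-\mathbf b_k\cdot\theta)\,\psi(\theta)\,d\theta.$$

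These functions are smooth, and $\sum_k\ell_k(z_k|\psi)$ is separable by Lemma 2. So the proof of Theorem 1 applies to this family.

For $i\in N$, the functions $\ell_i(\cdot|\psi)$ are exactly the $q_i*\chi'$ with $\chi\in C_c^\infty(\mathbb R)$. Suppose their order on an interval $I$ is finite. Then the distributions $q_i''(s-\cdot)$, for $s\in I$, span a finite-dimensional space. This space is closed, so it contains all their derivatives in $s$. Those derivatives are then linearly dependent, which makes $q_i$ an exponential polynomial. Hence the order is infinite on every interval, and process $i$ is recovered.

**Step 3: One zero row.** Suppose that, after relabeling, $h_k$ recovers $z_k$ for each $k<n$. Then the maps $h_n(\mathbf z_{<n},\cdot)$ are homeomorphisms of $\mathbb R$, all with the same orientation by continuity.

Under $P_{c_0}$, the variable $Y_n$ is independent of $Z_{<n}$. So almost all of these maps send the law of $Z_n$ to the law of $Y_n$. By Lemma 3(c) and continuity, they all coincide. Thus $z_n$ is recovered too.

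**Step 4: Two zero rows.** The two corresponding processes have laws that do not depend on the history. Map each to a standard Gaussian by a monotone $C^1$ diffeomorphism, and rotate the pair by $\pi/4$. By Lemma 1, this $C^1$ diffeomorphism comes from a learned model, and it recovers neither process. ∎

### A.4 Comparisons with Existing Theories

**LEAP.** Sufficient variability makes the $2n$ vectors $\mathbf w_k(z_k),\mathbf w_k'(z_k)$ linearly independent at every point. It therefore implies pairwise variability for every process. Theorem 1 also needs only one derivative of $h$, where LEAP's proof takes two.

LEAP's parametric theorem is a special case of both Theorem 2 and Theorem 3(a). Its appendix argues that low-rank transitions leave only a projection of the process recoverable. Theorem 3(a) shows that, at the population level, low rank alone is no obstacle.

**TDRL.** Its linear independence condition also implies pairwise variability, and its Gaussian counterexample is the rotation in Step 8 of the proof of Theorem 2. Its Corollary 2 asserts identifiability of (4) when no row is zero and the noise density is proportional to $\exp(-\lambda|s|^\beta)$ with $\beta>2$, $\beta\ne3$.

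Theorem 3(b) gives this conclusion for every $\beta>0$ that is not an even integer. For even $\beta$, a further hypothesis is needed. With equal rows the order is $\beta-1$, so Proposition 1(a) gives a counterexample when $n\ge\beta+1$. By Theorem 2, full row rank suffices for all $\beta\neq2$.

**Gaussian noise.** Distinct variance ratios appear in Matsuoka et al. (1995) for linear mixing, and in Wang et al. (2026) for continuous time with $C^2$ mixing. The absence of Gaussian pairs is the corresponding condition here.

**Origins of the techniques.** The cross-derivative argument behind Theorem 1 and the notion of conditional exponential order are due to Hyvärinen et al. (2019). Measure-preserving maps and flows were used as spurious solutions by Hyvärinen & Pajunen (1999) and Buchholz et al. (2022). Gyotoku (2026) relates independence-preserving planar maps to additive functional equations.

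The Gaussian and log-gamma laws reached in the proof of Theorem 2 are the classical location families that are also one-parameter exponential families (Ferguson, 1962). Singularities of densities, which drive Theorem 3(a), were used under smooth mixing by Barin-Pacela et al. (2024) and Manring & Huang (2026).
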